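# Noise Thresholds for Quantum Circuit Encodings of Polynomial Chaos Expansions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noiseless parameterized quantum circuits (PQCs) approximate $(\boldsymbol b,p)$-holomorphic maps on $[-1,1]^{\mathbb N}$ at the dimension-independent rates $n^{1-1/p}$ in $L^\infty$ and $n^{1/2-1/p}$ in $L^2$. We ask how much noise these rates tolerate. Let both inputs of every two-qubit gate pass through a fixed channel with contraction factor $\lambda$. We show that both rates survive, with $O(n)$ gates, depth $O(\log n)$, bounded sampling overhead and no error correction, whenever $\lambda>2^{1/s-1/p}$. Here $s=1$ for depolarizing noise, $s=2$ for amplitude damping and $s=\infty$ for reset noise. The threshold is optimal for reset noise, for depolarizing noise when $p\le 0.365$, and for amplitude damping among tree circuits. In these cases we also find the optimal growth exponent of the output rescaling below the threshold. The converse for depolarizing noise rests on a structure theorem: for $\lambda\le 3/10$, the output of every circuit is within $n^{-\log_2(1/\lambda)}$ of a function of at most $16n$ of its gates. This exponent is sharp.

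## 1 Introduction

Parameterized quantum circuits are intended for hardware without error correction, yet most of their approximation theory assumes perfect gates. Under constant noise per gate, the signal at the output typically decays exponentially with depth. It must then be rescaled, and the number of measurements grows with the square of the rescaling factor.

Aftab, Schwab, Yang and Zech [1] studied PQC approximation of holomorphic maps of countably many parameters. The generalized polynomial chaos (gPC) coefficients of such a map are $p$-summable for some $p<1$. The circuits in [1] add $n$ terms of the expansion by a linear combination of unitaries (LCU) [2] and return the result on one qubit. All $n$ terms act in turn on the same ancillas, so higher accuracy means longer exposure to noise.

With infinitely many parameters, some growth in depth is unavoidable. Ever more coordinates must reach the measured qubit, and only $O(2^k)$ of them can enter within distance $k$ of it. On the other hand, most coordinates need to have very little influence. Noise thus competes with sparsity, and we ask: *what is the strongest constant noise under which the gPC rates survive at bounded sampling overhead?*

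### 1.1 Contributions

A circuit with output $g(\boldsymbol y)=\langle Z^{(0)}\rangle$ represents the function $M_0+Mg$. We call $M\ge0$ the *gain*. Evaluating this function to accuracy $\varepsilon$ takes $O(M^2/\varepsilon^2)$ shots. For three standard noise channels, defined in Section 2.3, we obtain the following thresholds.

| Noise | $s$ | Threshold $\lambda_p=2^{1/s-1/p}$ | Proved optimal among |
|---|---|---|---|
| depolarizing | $1$ | $2^{1-1/p}$ | all circuits, for $p\le 0.365$ |
| amplitude damping | $2$ | $2^{1/2-1/p}$ | tree circuits, for all $p<1$ |
| reset | $\infty$ | $2^{-1/p}$ | all circuits, for all $p<1$ |

For every $p\in(0,1)$ and $\lambda>\lambda_p$, we construct noisy circuits that attain the noiseless rates with bounded gain (Theorem 3.3). For $\lambda\le\lambda_p$, they attain these rates with gain
$$M\le n^{\log_2(\lambda_p/\lambda)+o(1)}.$$
In the cases listed in the last column, this exponent cannot be lowered, whatever the size of the circuit. For $\lambda<\lambda_p$, circuits of bounded gain then fail to converge at all on a suitable target (Theorem 4.5).

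Since $\lambda_p\to0$ as $p\to0$, sufficiently sparse expansions tolerate any noise short of complete erasure. Coherence also provably helps: for every $p$, there are damping strengths at which our circuits succeed while all circuits with dephased wires fail (Corollary 4.6).

The hardest step is Theorem 4.4. It gives the sharp rate at which strongly depolarized circuits, with arbitrary wiring, can be approximated by functions of few gates.

### 1.2 Example: Response Surface of a Diffusion Problem

Consider the Dirichlet problem $-\nabla\cdot(a\nabla u)=1$ on a bounded Lipschitz domain, with $a=1+\sum_j y_j\psi_j$. Assume that $b_j=\|\psi_j\|_{L^\infty}$ satisfies $\sum_jb_j<1$ and $\boldsymbol b\in\ell^p$. Every bounded linear functional of $u$ is then a $(\boldsymbol b,p)$-holomorphic function of $\boldsymbol y$ [1, 3].

For $p=1/3$ the uniform rate is $n^{-2}$. It survives any depolarizing probability below $3/4$, any reset probability below $7/8$ and any decay probability below $31/32$. Our lower bounds hold already for the constant functions $\psi_j=b_j$, where the response surface is a multiple of
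$$f(\boldsymbol y)=\Big(1+\sum_jb_jy_j\Big)^{-1}.\tag{1.1}$$

### 1.3 Related Works

#### 1.3.1 Approximation Literature

The sparsity of gPC expansions goes back to Cohen, DeVore and Schwab [3], and we use the form given by Zech [4]. Noiseless PQC error bounds appear in [1, 5].

The closest work on noisy approximation is by Gonon, Jacquier and Mordarski [6]. For a fixed architecture and Fourier-integrable targets, they prove the $L^2$ rate $n^{-1/2}$ and remove the depolarizing bias by affine post-processing. Their gain contains the inverse fidelity of the entire circuit. We also post-process affinely, but we choose the architecture so that the gain stays bounded as the circuit grows.

#### 1.3.2 Noisy Circuit Literature

Signal decay in classical noisy circuits was studied by Pippenger [7] and by Evans and Schulman [8]. For quantum circuits, Razborov's percolation argument [9] bounds the joint influence of everything at distance $k$ from the output by $O((2\lambda)^k)$. We reuse it in Lemma 4.1.

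Kempe, Regev, Unger and de Wolf [10] use Pauli expansions to prove exponential decay for unitary gates at weaker noise. We adopt their placement of the noise. For depolarizing noise and $n$ retained gates, [9] gives the error $n^{1-\log_2(1/\lambda)}$, and the invariant in [10] gives at best $n^{-1/2}$. Theorem 4.4 improves the former by a factor $n$ for unitary gates. Mele et al. [11] prove effective logarithmic depth for random circuits, whereas our bounds are worst-case.

Our construction draws on two further ideas. Campbell [12] showed that prefix codes with exponential length costs are governed by Rényi entropies, that is, by $\ell^p$ quasi-norms. This suggests summing the gPC terms along a code tree. We remove nonlinear terms by an iteration in coefficient space, similar in spirit to the one used for infinite quantum signal processing [13].

### 1.4 Organization

Section 2 fixes the function classes and the circuit model. Section 3 constructs the circuits, and Section 4 proves the lower bounds. Section 5 discusses the assumptions and the cases left open.

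## 2 Preliminaries

### 2.1 Notation and Terminology

Let $\mathcal U=[-1,1]^{\mathbb N}$, equipped with the product Chebyshev probability measure $\varrho$. The set of finitely supported multi-indices is $\mathcal F$, and $|\nu|_0$ is the support size of $\nu\in\mathcal F$. The polynomials $T_\nu(\boldsymbol y)=\prod_j\cos(\nu_j\arccos y_j)$ are bounded by $1$ and orthogonal in $L^2_\varrho$.

With $\boldsymbol\sigma=(X,Y,Z)$, the qubit state $(I+\boldsymbol r\cdot\boldsymbol\sigma)/2$ has *Bloch vector* $\boldsymbol r=(r_1,r_2,r_3)$. Constants $c,C>0$ may depend on $f,p,q,\lambda$, but never on $n$ or on the circuit.

### 2.2 Generalized Polynomial Chaos Expansions

**Definition 2.1** ([1]). Let $0<p<1$ and $\boldsymbol b\in\ell^p(\mathbb N)$. A map $f:\mathcal U\to\mathbb R$ is *$(\boldsymbol b,p)$-holomorphic* if $f(\boldsymbol y)=F(\sum_jy_j\psi_j)$, where the $\psi_j$ lie in a complex Banach space, $\|\psi_j\|\le b_j$, and $F$ is holomorphic on an open set containing $\{\sum_jy_j\psi_j:\boldsymbol y\in\mathcal U\}$.

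**Proposition 2.2** ([4, Thm. 2.2.10]). *Such a map has a uniformly convergent expansion $f=\sum_\nu c_\nu T_\nu$, and $\big(c_\nu\prod_j(1+\nu_j)^\tau\big)_{\nu}\in\ell^p(\mathcal F)$ for every $\tau\ge0$.*

Given $q\in(0,1)$ and the noise parameter $\lambda\in(0,1)$, put
$$K=\max\{\lambda^{-2},2^{1/q}\},\qquad \phi_\nu=K^{-|\nu|_0}T_\nu,\qquad \Big\|\sum_\nu a_\nu\phi_\nu\Big\|_q=\Big(\sum_\nu|a_\nu|^q\Big)^{1/q}.$$
Proposition 2.2 with $2^\tau=K$ shows that the coefficients of $f$ in the basis $(\phi_\nu)$ are $p$-summable. We have
$$\|h+h'\|_q^q\le\|h\|_q^q+\|h'\|_q^q,\qquad\|hh'\|_q\le\|h\|_q\|h'\|_q.\tag{2.1}$$
For the second inequality, suppose that the supports of $\nu$ and $\mu$ share $k$ indices. The identity $2T_iT_j=T_{i+j}+T_{|i-j|}$ writes $\phi_\nu\phi_\mu$ as a combination of $2^k$ basis functions with coefficients in $[0,K^{-k}]$. Hence $\|\phi_\nu\phi_\mu\|_q^q\le2^kK^{-kq}\le1$.

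### 2.3 Noisy Quantum Circuits

We consider three one-qubit channels, given by their action on Bloch vectors:
$$\begin{aligned}
&\text{depolarizing }(s=1): &\mathcal N\boldsymbol r&=(\lambda r_1,\ \lambda r_2,\ \lambda r_3),\\
&\text{amplitude damping }(s=2): &\mathcal N\boldsymbol r&=(\lambda r_1,\ \lambda r_2,\ 1-\lambda^2(1-r_3)),\\
&\text{reset }(s=\infty): &\mathcal N\boldsymbol r&=(\lambda r_1,\ \lambda r_2,\ 1-\lambda(1-r_3)).
\end{aligned}$$
With probability $1-\lambda$, the first replaces the qubit by $I/2$ and the third replaces it by $|0\rangle$. The second has decay probability $1-\lambda^2$. We write
$$\lambda_q=2^{1/s-1/q},\qquad\kappa=\log_2(1/\lambda)-1+1/s.$$

**Definition 2.3.** A *noisy PQC* is a finite sequence of two-qubit unitaries, called gates, acting on qubits initialized to $|0\rangle$. Each gate may depend arbitrarily on at most two coordinates of $\boldsymbol y$. Immediately before each gate, $\mathcal N$ acts independently on both of its qubits. The *output* $g(\boldsymbol y)$ is the final expectation of $Z$ on one designated qubit.

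One-qubit operations, including the data encodings, are merged into the two-qubit gates. The *size* of a circuit is its number of gates. The *root* is the last gate on the measured qubit. Gates with no directed path to the root do not affect the output, and we delete them.

Each gate has two input *wires*. A wire is either *fresh* or leaves an earlier gate. A *fork* is a gate with two outgoing wires, and a *tree circuit* is a circuit without forks. In a tree circuit, the two inputs of each gate are in a product state.

**Lemma 2.4.** *Suppose the inputs of a gate are in a product state, with Bloch vectors $\boldsymbol r,\boldsymbol r'$ after the noise. Let $\boldsymbol v,\boldsymbol v',\boldsymbol w$ be unit vectors. There are gates whose first output has a Bloch vector $\boldsymbol R$ as follows.*

1. *Mixer: $\boldsymbol R=\alpha\boldsymbol r+(1-\alpha)\boldsymbol r'+\sqrt{\alpha(1-\alpha)}\,\boldsymbol r\times\boldsymbol r'$, for any $\alpha\in[0,1]$.*
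2. *Multiplier: $\boldsymbol w\cdot\boldsymbol R=(\boldsymbol v\cdot\boldsymbol r)(\boldsymbol v'\cdot\boldsymbol r')$.*
3. *Adder: $R_1=\omega r_1+\omega'r_3r_1'$ and $R_3=r_3r_3'$, for any $\omega^2+\omega'^2=1$.*
4. *Filter, if the second input is fresh: $\boldsymbol R=(\boldsymbol v\cdot\boldsymbol r)\boldsymbol w$.*
5. *Damper, if the second input is fresh and $s\ne1$: $\boldsymbol R=(\tau r_1,\tau r_2,1-\tau^2(1-r_3))$, for any $\tau\in[0,1]$.*

*Proof.* The mixer is the partial swap $\sqrt\alpha\,I+i\sqrt{1-\alpha}\,\mathrm{SWAP}$. The multiplier is a CNOT with one-qubit rotations before and after it.

For any anticommuting Hermitian involutions $A,B$ on $\mathbb C^4$, there is a unitary $V$ with $V^\dagger(X\otimes I)V=A$ and $V^\dagger(Z\otimes I)V=B$. For the adder, take $A=\omega X\otimes I+\omega'Z\otimes X$ and $B=Z\otimes Z$. For the filter, take $A=X\otimes I$ and $B=Z\otimes X$. Then $V^\dagger(Y\otimes I)V=Y\otimes X$. A fresh qubit has $r_1'=0$, so $\boldsymbol R=(r_1,0,0)$, and rotations give the general form.

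If $s\neq1$, a fresh qubit is still $|0\rangle$ after the noise. The damper is any unitary that fixes $|00\rangle$ and maps $|10\rangle$ to $\tau|10\rangle+\sqrt{1-\tau^2}\,|01\rangle$. ∎

## 3 Noisy Quantum Circuits for gPC Approximation

We say that a tree circuit *carries* a function $h$ if its output qubit has Bloch vector $(h(\boldsymbol y),0,0)$. A rotation merged into the root turns $h$ into the measured output.

### 3.1 Emulation of Tensorized Chebyshev Polynomials

**Lemma 3.1.** *For $\nu\in\mathcal F$ and $|a|\le1$, a tree circuit of size $|\nu|_0+2$ carries $\lambda^2a\phi_\nu$.*

*Proof.* After the noise, a fresh qubit has Bloch vector $(0,0,z)$ with $z\in\{\lambda,1\}$. The first gate rotates such a qubit so that $r_1=\lambda a(K\lambda z)^{-|\nu|_0}$. This is possible because $K\lambda z\ge1$.

For each $j\in\operatorname{supp}\nu$ we use one further gate. It rotates a fresh qubit by the angle $\nu_j\arccos y_j$ about the first axis, which makes its third component $zT_{\nu_j}(y_j)$, and then applies a multiplier. Including the noise, this multiplies the running value of $r_1$ by $\lambda zT_{\nu_j}(y_j)$. A final filter contributes a factor $\lambda$ and removes the other two components. ∎

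### 3.2 Summation Along a Code Tree

We place large coefficients near the output and small ones far from it, so that the noise supplies part of the required decay.

**Proposition 3.2.** *Let $\lambda>\lambda_q$ and $0<\varepsilon\le1$. There is $\eta=\eta(q,\lambda,\varepsilon)>0$ with the following property. For every finite sum $P=\sum_{\nu\in\Lambda}a_\nu\phi_\nu$ with nonzero coefficients and $\|P\|_q=1$, a tree circuit carries*
$$\eta(P+E)+\mathrm{const},$$
*where $E$ is a polynomial with $\|E\|_q\le\varepsilon$. Its size is $O(\sum_{\nu\in\Lambda}(1+|\nu|_0))$ and its depth is $O(\max_{\nu\in\Lambda}(1+|\nu|_0+\log(1/|a_\nu|)))$. For $s=1,2$ one has $E=0$.*

*Proof.* Put $\pi_\nu=|a_\nu|^q$. By Kraft's inequality, there is a binary prefix code with lengths $\lceil\log_2(1/\pi_\nu)\rceil$. For a node $v$ of its tree, let $d_v$ be the depth and $\pi_v$ the total mass of the leaves below $v$. Then $\pi_v\le2^{1-d_v}$. This remains true after suppressing all nodes with one child, which we do. With $\beta=\lambda_q/\lambda<1$, it follows that
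$$\lambda^{-d_v}\pi_v^{1/q-1/s}\le2^{1/q}\beta^{d_v}.\tag{3.1}$$
We place a circuit at each leaf, and one gate at each inner node $v$. The children of $v$ are denoted by $v',v''$. Below, $\delta>0$ is small and depends only on $q,\lambda,\varepsilon$.

*(i) Depolarizing noise.* Let the leaf $\nu$ carry $h_\nu$, and use mixers with $\alpha=\pi_{v'}/\pi_v$. All Bloch vectors entering the mixers are parallel, so the root carries $\sum_\nu\pi_\nu\lambda^{d_\nu}h_\nu$. Take
$$\eta=\lambda^22^{-1/q},\qquad h_\nu=\eta\,a_\nu\pi_\nu^{-1}\lambda^{-d_\nu}\phi_\nu.$$
These leaves exist by (3.1) and Lemma 3.1, and the root carries $\eta P$.

*(ii) Amplitude damping.* Put $\tau_\nu=\delta\lambda^{-d_\nu}\pi_\nu^{1/q-1/2}$. By (3.1), $\tau_\nu\le\lambda$ for small $\delta$. At the leaf $\nu$, follow a circuit carrying $h_\nu$ by a damper with parameter $\tau_\nu/\lambda$. The resulting Bloch vector is $(\tau_\nu h_\nu,0,1-\tau_\nu^2)$. At inner nodes, use adders with $\omega=\sqrt{\pi_{v'}/\pi_v}$ and $\omega'=\sqrt{\pi_{v''}/\pi_v}$.

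The third component $z_v\in[0,1]$ at a node depends neither on $\boldsymbol y$ nor on the $h_\nu$. It satisfies $1-z_v\le\lambda^2(1-z_{v'})+\lambda^2(1-z_{v''})$. Since $2/q-1\ge1$,
$$1-z_v\le\sum_{\nu\text{ below }v}\lambda^{2(d_\nu-d_v)}\tau_\nu^2\le\delta^2\lambda^{-2d_v}\pi_v^{2/q-1}\le4^{1/q}\delta^2\beta^{2d_v}.$$
The first component at the root equals
$$\sum_\nu\sqrt{\pi_\nu}\,\lambda^{d_\nu}\zeta_\nu\tau_\nu h_\nu=\delta\sum_\nu|a_\nu|\zeta_\nu h_\nu.$$
Here $\zeta_\nu$ is a product of factors $1-\lambda^2(1-z_v)$, with at most one node $v$ of each depth. Thus $\zeta_\nu\in[1/2,1]$ for small $\delta$. Choose $h_\nu=\lambda^2\operatorname{sgn}(a_\nu)\phi_\nu/(2\zeta_\nu)$ and append a filter. The circuit carries $\frac12\delta\lambda^3P$.

*(iii) Reset noise.* Let $\xi_v=(1-r_3)/2$ be the probability of $|1\rangle$ at the node $v$. The noise multiplies this probability by $\lambda$. At inner nodes, use multipliers with $R_3=r_3r_3'$, so that
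$$\xi_v=\lambda\xi_{v'}+\lambda\xi_{v''}-2\lambda^2\xi_{v'}\xi_{v''}.$$
At the leaf $\nu$, use Lemma 3.1 with $a=\operatorname{sgn}(a_\nu)$, rotate the first axis to the negative third axis, and append a damper. By (3.1), for $2^{1/q}\delta\le\lambda/2$ the damper can be tuned to give
$$\xi_\nu=\delta\lambda^{-d_\nu}\big(|a_\nu|+\lambda^2a_\nu\phi_\nu\big).$$
The polynomials $u_v=\lambda^{d_v}\xi_v/\delta$ then satisfy
$$u_\nu=|a_\nu|+\lambda^2a_\nu\phi_\nu,\qquad u_v=u_{v'}+u_{v''}-Q_v,\qquad Q_v=2\delta\lambda^{-d_v}u_{v'}u_{v''}.$$

Choose $\delta$ so that also $18(2\delta)^q/(1-\beta^q)\le(\lambda^2\varepsilon)^q$. We show by induction from the leaves that $\|u_v\|_q^q\le3\pi_v$. At a leaf, $\|u_\nu\|_q^q\le2\pi_\nu$. If the claim holds for the children of a node $w$, then (2.1) and (3.1) give
$$\|Q_w\|_q^q\le9(2\delta)^q\lambda^{-qd_w}\pi_w^2\le18(2\delta)^q\beta^{qd_w}\pi_w.$$
In the subtree of $v$, the masses $\pi_w$ at any one depth sum to at most $\pi_v$. Summing over the inner nodes of this subtree therefore gives
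$$\sum_w\|Q_w\|_q^q\le(\lambda^2\varepsilon)^q\pi_v\le\pi_v.$$
Since $u_v=\sum_{\nu\text{ below }v}u_\nu-\sum_wQ_w$, the induction closes.

At the root, the same bound shows that $u_v=\lambda^2(P+E)+\mathrm{const}$ with $\|E\|_q\le\varepsilon$. A filter with $\boldsymbol v=(0,0,-1)$ and $\boldsymbol w=(1,0,0)$ now carries $2\lambda\xi_v-1$. This proves the claim with $\eta=2\delta\lambda^3$. ∎

### 3.3 Expression of Holomorphic Maps

**Theorem 3.3.** *Let $f$ be $(\boldsymbol b,p)$-holomorphic. Fix one of the three channels, and let $0<q\le p$ satisfy $\lambda>\lambda_q$. For every $n\ge2$, there are a tree circuit of size $O(n)$ and depth $O(\log n)$ with output $g$, an offset $M_0\in\mathbb R$ and a gain $M\le Cn^{1/q-1/p}$ such that*
$$\|f-M_0-Mg\|_{L^\infty(\mathcal U)}\le Cn^{1-1/p},\qquad\|f-M_0-Mg\|_{L^2_\varrho(\mathcal U)}\le Cn^{1/2-1/p}.$$
*In particular, for $\lambda>\lambda_p$ the gain can be kept bounded. For $\lambda\le\lambda_p$ it can be kept $O(n^{\log_2(\lambda_p/\lambda)+\delta})$, for any $\delta>0$.*

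*Proof.* *(i) Reduction.* Let $f_n$ consist of the $n$ terms of $f$ with the largest coefficients in the basis $(\phi_\nu)$. By Proposition 2.2 and Stechkin's lemma, $f-f_n$ satisfies both error bounds. Hölder's inequality gives $\|f_n\|_q\le Cn^{1/q-1/p}$. By scaling, it suffices to approximate any polynomial $h$ with $\|h\|_q=1$ using gain at most $C$, with errors $Cn^{1-1/q}$ and $Cn^{1/2-1/q}$.

*(ii) Truncation.* For any $h=\sum a_\nu\phi_\nu$, let $\Pi h$ retain the terms with $|a_\nu|\ge2^{|\nu|_0}n^{-1/q}$. Then
$$\sum_{\nu\text{ retained}}2^{q|\nu|_0}\le n\|h\|_q^q.\tag{3.2}$$
Since $K\ge2$, the coefficient of $T_\nu$ in a discarded term has modulus at most $\min\{|a_\nu|,n^{-1/q}\}$. Hence
$$\|h-\Pi h\|_{L^\infty}\le n^{1-1/q}\|h\|_q^q,\qquad\|h-\Pi h\|_{L^2_\varrho}\le n^{1/2-1/q}\|h\|_q^{q/2}.\tag{3.3}$$

*(iii) Correction.* Put $\varepsilon=\lambda^2/2$, $h_0=h$ and $P_i=\Pi h_i$. If $P_i\ne0$, Proposition 3.2 gives a circuit $\mathcal C_i$ carrying
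$$\eta\,(P_i+E_i)/\|P_i\|_q+\mathrm{const},\qquad\|E_i\|_q\le\varepsilon\|P_i\|_q.$$
Set $h_{i+1}=-E_i$. Then $\|h_i\|_q\le\varepsilon^i$, so the first index $I$ with $P_I=0$ is $O(\log n)$. We have
$$h-\sum_{i<I}(P_i+E_i)=\sum_{i\le I}(h_i-\Pi h_i).$$
By (3.3) and a geometric series, the right-hand side satisfies the required error bounds. By (3.2), $\mathcal C_i$ has size $O(n\varepsilon^{iq})$. Its depth is $O(\log n)$, because retained terms have $|a_\nu|\ge n^{-1/q}$ and $|\nu|_0\le q^{-1}\log_2n$.

*(iv) Assembly.* A filter with $\boldsymbol v=(a,\sqrt{1-a^2},0)$ multiplies a carried function by $\lambda a$. Append one to $\mathcal C_i$ with $a=\varepsilon^{-i}\|P_i\|_q\le1$, and call the carried function $g_i$.

If two circuits carry $g'$ and $g''$, then a mixer with $\alpha=1/2$ followed by a filter carries $\varepsilon(g'+g'')$. Indeed, both noisy inputs of the mixer have zero second component, so their cross product has zero first component. A chain of $I$ such pairs, started from a circuit carrying $0$, therefore carries
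$$\sum_{i<I}\varepsilon^{i+1}g_i=\varepsilon\lambda\eta\sum_{i<I}(P_i+E_i)+\mathrm{const}.$$
The gain is $(\varepsilon\lambda\eta)^{-1}$, the size is $O(n)$ and the depth is $O(\log n)$.

The last two assertions follow by taking $q=p$ and $1/q=1/p+\log_2(\lambda_p/\lambda)+\delta$, respectively. ∎

**Remark 3.4.** If qubits are initialized when needed, a tree circuit can be scheduled so that no qubit waits between gates. Theorem 3.3 is then unaffected by noise on idle qubits.

## 4 Optimality of the Thresholds

Fix the wiring of a circuit and a set $H$ of its gates. Let $\operatorname{osc}(H)$ be the largest difference between the outputs for two assignments of unitaries that agree on $H$. We shall find sets of $O(n)$ gates with $\operatorname{osc}(H)=O(n^{-\kappa})$.

Let $H_k$ consist of the gates from which the root can be reached along fewer than $k$ wires. Then $|H_k|<2^k$.

### 4.1 Reset Noise and Amplitude Damping

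The first lemma is the percolation argument of [9].

**Lemma 4.1.** *Suppose the noise replaces the qubit by a fixed state with probability $1-\mu$, and otherwise applies some fixed channel. Then $\operatorname{osc}(H_k)\le2(2\mu)^k$. For reset noise, this is $2\cdot2^{-\kappa k}$.*

*Proof.* Condition on the set of wires where a replacement occurs. The conditional output depends only on gates joined to the root by a path without replacements. At most $2^k$ paths of $k$ wires end at the root, and each avoids replacement with probability $\mu^k$. ∎

**Lemma 4.2.** *Under amplitude damping, every tree circuit has $\operatorname{osc}(H_k)\le\pi(\sqrt2\lambda)^k=\pi2^{-\kappa k}$.*

*Proof.* Fix the unitaries in $H_k$. Let $B$ be the set of input wires of the gates at distance $k-1$ from the root, so that $|B|\le2^k$. These wires are in a product state, and we regard $g$ as a function of their Bloch vectors. On any wire $e$ entering $H_k$, let $\boldsymbol r_e$ be the Bloch vector before the noise, and let $\boldsymbol v_e$ be the gradient of $g$ with respect to it. Write
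$$V(\boldsymbol v,\boldsymbol r)=|\boldsymbol v|^2-(\boldsymbol v\cdot\boldsymbol r)^2$$
for the variance of $\boldsymbol v\cdot\boldsymbol\sigma$ in the state $\boldsymbol r$. At the measurement, $V\le1$. We follow $V$ backwards.

Consider a gate with input state $\rho_1\otimes\rho_2$ after the noise. Let $O$ be the centered observable $\boldsymbol v\cdot(\boldsymbol\sigma-\boldsymbol r)$ on its output, pulled back through the unitary. The corresponding centered observables on its inputs are $O_1=\operatorname{tr}_2[(I\otimes\rho_2)O]\otimes I$ and the analogous $O_2$. For the positive semidefinite form $\langle A,A'\rangle=\operatorname{Re}\operatorname{tr}[(\rho_1\otimes\rho_2)AA']$, we have $\langle O_1,O_2\rangle=0$ and $\langle O,O_i\rangle=\langle O_i,O_i\rangle$. By Bessel's inequality, the two input variances sum to at most the output variance.

The noise pulls a gradient $\boldsymbol v$ back to $D\boldsymbol v$, where $D=\operatorname{diag}(\lambda,\lambda,\lambda^2)$. With $t=\lambda^{-1}D\boldsymbol v\cdot\boldsymbol r$, expansion gives
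$$V(\boldsymbol v,\mathcal N\boldsymbol r)-\lambda^{-2}V(D\boldsymbol v,\boldsymbol r)=(1-\lambda^2)(t-\lambda v_3)^2\ge0.$$
Therefore $\sum_{e\in B}V(\boldsymbol v_e,\boldsymbol r_e)\le\lambda^{2k}$ for every product state on $B$.

Now scale all Bloch vectors on $B$ by $\theta\in[0,1)$. Since $V(\boldsymbol v,\theta\boldsymbol r)\ge(1-\theta^2)|\boldsymbol v|^2$,
$$\Big|\frac{dg}{d\theta}\Big|\le\sum_{e\in B}|\boldsymbol v_e|\le\frac{2^{k/2}\lambda^k}{\sqrt{1-\theta^2}}.$$
So $g$ is within $\frac\pi2(\sqrt2\lambda)^k$ of its value at $\theta=0$, and that value depends only on $H_k$. ∎

### 4.2 Depolarizing Noise

Here $2^{-\kappa}=\lambda$, so we must save a factor $2$ per level over Lemma 4.1. The saving comes from the following constraint on two-qubit observables.

**Lemma 4.3.** *Every traceless Hermitian $O$ on two qubits with $\|O\|\le1$ can be written as*
$$O=\alpha_1\,A_0\otimes I+\alpha_2\,I\otimes B_0+\sum_{i=1}^3\gamma_i\,A_i\otimes B_i.$$
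*Here each $A_i,B_i$ has the form $\boldsymbol v\cdot\boldsymbol\sigma$ with $|\boldsymbol v|=1$, the coefficients are nonnegative, $\alpha_1+\alpha_2\le1$, and $\sum_i\gamma_i\le1$.*

*Proof.* Expand $O$ in Pauli matrices and take a singular value decomposition of the $3\times3$ block of weight two. The operator $A_0\otimes I+I\otimes B_0$ has eigenvalues $2,0,0,-2$. Its trace against $O$ is $4(\alpha_1+\alpha_2)$, so $\alpha_1+\alpha_2\le1$.

After one-qubit rotations, the part of weight two is $\pm\sum_i\gamma_i\sigma_i\otimes\sigma_i$. The operator $\sum_i\sigma_i\otimes\sigma_i-I$ has eigenvalues $0,0,0,-4$. Since $O$ is traceless, its trace against $O$ is $\pm4\sum_i\gamma_i$. Hence $\sum_i\gamma_i\le1$. ∎

The terms of weight two can amplify a signal, but only near a fresh wire or a fork. At both of these, the backward light cone loses some of its branching. The next proof shows that this loss pays for the amplification.

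**Theorem 4.4.** *Consider depolarizing noise with $\lambda\le3/10$. For every circuit and every $n\ge1$, there is a set $H$ of at most $16n$ gates, determined by the wiring alone, such that the output is within $n^{-\kappa}$ of a function of the unitaries in $H$. In particular, $\operatorname{osc}(H)\le2n^{-\kappa}$.*

*Proof.* Note that $\kappa=\log_2(1/\lambda)>1.73$. We write $e_1,e_2$ for the input wires of a gate $u$, and $e,\bar e$ for the outgoing wires of a fork.

*(i) Weights.* At each fork, choose $t_e,t_{\bar e}\ge0$ with $t_e+t_{\bar e}=1$. Put $t_e=0$ if $e$ is the only wire leaving its gate. Define, forwards in time,
$$z_u=x_{e_1}+x_{e_2},\qquad x_e=\begin{cases}\lambda,&e\text{ fresh},\\ \lambda\big(t_e+(1-t_e)z_u\big),&e\text{ leaves }u.\end{cases}$$
By induction, $x_e\le\lambda$ and $z_u\le1$. For wires leaving $u$, we have
$$x_e\ge\lambda z_u,\qquad x_e+x_{\bar e}\ge\lambda,\qquad x_ex_{\bar e}=\lambda^2\big(z_u+t_et_{\bar e}(1-z_u)^2\big)\ge\lambda^2z_u,\tag{4.1}$$
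where the last two statements concern forks. Next define, backwards in time,
$$m_{\rm root}=1,\qquad m_{e_1}=m_{e_2}=\tfrac12m_u(1+z_u)^{1/\kappa},\qquad m_u=\max_{e\text{ leaves }u}m_e\quad(u\ne{\rm root}).$$
Thus $m_u/2\le m_{e_i}\le m_u$.

The weights $m$ depend continuously on $t$. Assign to $t$ the set of all admissible $t'$ such that $t'_e=0$ whenever $m_e(t)>m_{\bar e}(t)$. This correspondence has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point, which we use from now on. At every fork $u$ we then have
$$m_ex_e+m_{\bar e}x_{\bar e}=\lambda\min\{m_e,m_{\bar e}\}+\lambda m_uz_u.\tag{4.2}$$
Set $H=\{u:m_u\ge1/n\}$. This set contains the root.

*(ii) Size of $H$.* Let
$$L=\sum_{e\text{ fresh}}m_e+\sum_{\text{forks}}\min\{m_e,m_{\bar e}\},\qquad G=\sum_um_uz_u.$$
Summing $m_e$ over all wires, once by source and once by destination, gives
$$L-1=\sum_u(m_{e_1}+m_{e_2}-m_u)\le G/\kappa.\tag{4.3}$$
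The inequality uses $(1+z)^{1/\kappa}\le1+z/\kappa$. All summands in (4.3) are nonnegative. From $m_u\le2m_{e_i}$ and (4.2),
$$G\le2\sum_em_ex_e\le2\lambda(L+G).$$
Since $\lambda\le3/10$, this gives $G\le\frac32L$. By (4.3), $L-1\le\frac{3}{2\kappa}L\le\frac78L$, so $L\le8$.

Every $u\in H$ other than the root has an outgoing wire of weight $m_u$. This wire enters a gate of weight at least $m_u$, hence a gate of $H$. Remove one such wire for each of these gates from the $2|H|$ input wires of $H$. The remaining $|H|+1$ wires each have weight at least $1/(2n)$. Their total weight is
$$1+\sum_{u\in H}(m_{e_1}+m_{e_2}-m_u)\le L\le8.$$
Therefore $|H|\le16n$.

*(iii) Expansion of the observable.* We pull $Z^{(0)}$ back through the gates in reverse order. At each stage it is a sum of terms $c\bigotimes_{e\in S}\boldsymbol v_e\cdot\boldsymbol\sigma$, with $c\ge0$ and unit vectors $\boldsymbol v_e$. Here $S$ is a set of wires, and the factor on a wire is located after its noise.

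When the gate $u$ is processed, let $T$ be the set of wires in $S$ that leave $u$, and let $S'=S\setminus T$. If $T$ is empty, the term is unchanged. Otherwise the noise on $T$ multiplies it by $\lambda^{|T|}$. Conjugation by the unitary at $u$ turns the factors on $T$ into a traceless observable of norm $1$, which we expand by Lemma 4.3, using a fixed choice of decomposition for each observable. The new terms have supports $S'\cup\{e_1\}$, $S'\cup\{e_2\}$ and $S'\cup\{e_1,e_2\}$.

Whenever a term is expanded at a gate outside $H$, we *mark* all of its descendants. The sum of the unmarked terms depends only on the unitaries in $H$. It remains to bound the marked terms.

*(iv) A potential.* Put $w_u=(nm_u)^{-\kappa}$. Put $w_e=\lambda w_u$ if $e$ leaves $u$, and $w_e=0$ if $e$ is fresh. If an input $e_i$ of $u$ is not fresh, its source has weight at least $m_{e_i}$. Since $\lambda2^\kappa=1$, in all cases
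$$w_{e_i}\le\lambda(nm_{e_i})^{-\kappa}=\frac{w_u}{1+z_u}.$$
Consequently,
$$\max_ix_{e_i}+x_{e_1}x_{e_2}\le z_u,\qquad\max_iw_{e_i}+w_{e_1}x_{e_2}+w_{e_2}x_{e_1}\le w_u.\tag{4.4}$$
Define
$$\Phi(S)=\prod_{e\in S}x_e,\qquad\Psi(S)=\sum_{e\in S}w_e\,\Phi(S\setminus\{e\}).$$
Give a marked term the potential $c\,\Phi(S)$, and an unmarked term the potential $c\,\Psi(S)$. We claim that an expansion never increases the total potential.

For $|T|\in\{1,2\}$, (4.1) gives $\Phi(T)\ge\lambda^{|T|}z_u$ and $\Psi(T)\ge\lambda^{|T|}w_u$. Hence
$$\Phi(S)\ge\lambda^{|T|}z_u\Phi(S'),\qquad\Psi(S)\ge\lambda^{|T|}\big(w_u\Phi(S')+z_u\Psi(S')\big).\tag{4.5}$$
By Lemma 4.3 and (4.4), the new terms, with coefficients $c_j$ and supports $S_j$, satisfy
$$\sum_jc_j\Phi(S_j)\le c\lambda^{|T|}z_u\Phi(S'),\qquad\sum_jc_j\Psi(S_j)\le c\lambda^{|T|}\big(w_u\Phi(S')+z_u\Psi(S')\big).\tag{4.6}$$
Together, (4.5) and (4.6) prove the claim when the term is already marked or when $u\in H$. In the remaining case, an unmarked term produces marked terms at a gate $u\notin H$. Then $w_u>1\ge z_u$, so the first sum in (4.6) is at most $c\,\Psi(S)$ by (4.5). This proves the claim.

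After the root is processed, all terms are unmarked. By Lemma 4.3 and (4.4), their total potential is at most $w_{\rm root}=n^{-\kappa}$. At the end, all supports consist of fresh wires. The expectation of a term then has modulus at most $c\lambda^{|S|}=c\,\Phi(S)$. Hence the marked terms contribute at most $n^{-\kappa}$ to the output. ∎

The exponent $\kappa$ cannot be increased. Take a complete binary tree of mixers with $\alpha=1/2$ and $2^k$ leaf gates, where $32n\le2^k<64n$. Each leaf gate can prepare either of the Bloch vectors $(0,0,\pm\lambda)$. Any set $H$ of $16n$ gates misses at least half of the leaves, so $\operatorname{osc}(H)\ge\lambda^{k+1}\ge cn^{-\kappa}$.

### 4.3 Lower Bounds for Response Surfaces

Given $p\in(0,1)$, let $f$ be the response surface (1.1) with
$$b_j=c_p\big(j\log^2(j+1)\big)^{-1/p},$$
where $c_p$ is chosen so that $\sum_jb_j=1/2$. Then $\boldsymbol b\in\ell^p$ and $f$ is $(\boldsymbol b,p)$-holomorphic. We write $\|\cdot\|_\infty$ for the supremum over $\mathcal U$.

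**Theorem 4.5.** *Let $\lambda<\lambda_p$, and consider one of the following classes:*

- *all circuits under reset noise;*
- *all circuits under depolarizing noise with $\lambda\le3/10$, which is automatic if $p\le0.365$;*
- *tree circuits under amplitude damping.*

*Then the following hold, with no restriction on circuit size or depth.*

1. *For every $M^*<\infty$, the infimum of $\|f-M_0-Mg\|_\infty$ over all circuits in the class, all $M_0$ and all gains $M\le M^*$ is positive.*
2. *Every sequence of approximations with $\|f-M_0-Mg\|_\infty=O(n^{1-1/p})$ has gains $M\ge n^{\log_2(\lambda_p/\lambda)-o(1)}$.*

*Proof.* Let $N\ge2$. Each gate depends on at most two coordinates. Lemma 4.1, Theorem 4.4 or Lemma 4.2 therefore gives a set $J$ of at most $N$ coordinates such that
$$|g(\boldsymbol y)-g(\boldsymbol y')|\le CN^{-\kappa}\quad\text{whenever }\boldsymbol y\text{ and }\boldsymbol y'\text{ agree on }J.$$
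Let $\boldsymbol y^\pm$ equal $0$ on $J$ and $\pm1$ elsewhere. With $B=\sum_{j\notin J}b_j\ge Nb_{2N}$, we have
$$f(\boldsymbol y^-)-f(\boldsymbol y^+)=\frac{2B}{1-B^2}\ge2B.$$
It follows that
$$\|f-M_0-Mg\|_\infty\ge cN^{1-1/p}(\log N)^{-2/p}-CMN^{-\kappa}.\tag{4.7}$$
Moreover, $\kappa-(1/p-1)=\log_2(\lambda_p/\lambda)>0$. For the first assertion, fix $N$ large in terms of $M^*$.

For the second, take $N=\lfloor n^{1-\delta}\rfloor$ with $0<\delta<1$. For large $n$, the error is at most half of the first term on the right of (4.7). Thus
$$M\ge cN^{\log_2(\lambda_p/\lambda)}(\log N)^{-2/p}.$$
Since $\delta$ is arbitrary, the assertion follows. ∎

**Corollary 4.6.** *Let $0<p<1$.*

1. *Under depolarizing noise with $\lambda<2^{-1/p}$, circuits of bounded gain cannot converge uniformly to $f$. Thus $\lambda_p$ is within a factor $2$ of the true threshold for every $p$.*
2. *Consider amplitude damping with $\lambda^2$ in the nonempty interval $(2^{1-2/p},2^{-1/p})$. Tree circuits of bounded gain approximate $f$ at the noiseless rates. If every wire is also completely dephased in the computational basis, then circuits of bounded gain cannot converge uniformly to $f$, whatever their wiring.*

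*Proof.* Lemma 4.1 applies to depolarizing noise with $\mu=\lambda$. Dephased damping maps $\boldsymbol r$ to $\lambda^2(0,0,r_3)+(1-\lambda^2)(0,0,1)$, so the lemma applies to it with $\mu=\lambda^2$. In both cases, (4.7) holds with $\kappa$ replaced by $\log_2(1/(2\mu))>1/p-1$. This gives the two negative statements. The positive statement is Theorem 3.3. ∎

## 5 Conclusions and Extensions

The summability exponent of a gPC expansion determines both its approximation rate and the noise that its circuit encoding tolerates. The exponent $1/p-1/s$ in the threshold is the Stechkin rate of best $n$-term approximation in $\ell^s$, and the channel selects $s$.

Two cases remain open. For depolarizing noise and $p>0.365$, we locate the threshold only in $[2^{-1/p},2^{1-1/p}]$. We expect error correction to beat $\lambda_p$ when $p$ is close to $1$. For amplitude damping, we do not know whether circuits with forks can beat trees.

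The construction assumes a known noise channel, unrestricted connectivity and qubits that are noiseless until first used. Without fresh qubits, further obstructions arise [14]. As in [1], the whole sum is formed by one fixed circuit and read from one qubit. Hybrid schemes, in which a noiseless classical computer samples the terms [15], lie outside this model, and we claim no speedup over classical evaluation. Finding the thresholds on a lattice, or with a bounded number of qubits, is a natural next step.

## References

[1] J. Aftab, C. Schwab, H. Yang, J. Zech. Quantum circuit encodings of polynomial chaos expansions. arXiv:2506.01811.

[2] A. M. Childs, N. Wiebe. Hamiltonian simulation using linear combinations of unitary operations. *Quantum Inf. Comput.* 12 (2012).

[3] A. Cohen, R. DeVore, C. Schwab. Analytic regularity and polynomial approximation of parametric and stochastic elliptic PDEs. *Anal. Appl.* 9 (2011).

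[4] J. Zech. *Sparse-Grid Approximation of High-Dimensional Parametric PDEs.* Dissertation, ETH Zürich, 2018.

[5] Z. Yu, Q. Chen, Y. Jiao, Y. Li, X. Lu, X. Wang, J. Z. Yang. Non-asymptotic approximation error bounds of parameterized quantum circuits. arXiv:2310.07528.

[6] L. Gonon, A. Jacquier, M. Mordarski. Quantitative universal approximation for noisy quantum neural networks. arXiv:2604.02064.

[7] N. Pippenger. Reliable computation by formulas in the presence of noise. *IEEE Trans. Inform. Theory* 34 (1988).

[8] W. Evans, L. J. Schulman. Signal propagation and noisy circuits. *IEEE Trans. Inform. Theory* 45 (1999).

[9] A. A. Razborov. An upper bound on the threshold quantum decoherence rate. arXiv:quant-ph/0310136.

[10] J. Kempe, O. Regev, F. Unger, R. de Wolf. Upper bounds on the noise threshold for fault-tolerant quantum computing. arXiv:0802.1464.

[11] A. A. Mele, A. Angrisani, S. Ghosh, S. Khatri, J. Eisert, D. Stilck França, Y. Quek. Noise-induced shallow circuits and absence of barren plateaus. arXiv:2403.13927.

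[12] L. L. Campbell. A coding theorem and Rényi's entropy. *Information and Control* 8 (1965).

[13] Y. Dong, L. Lin, H. Ni, J. Wang. Infinite quantum signal processing. *Quantum* 8 (2024).

[14] D. Aharonov, M. Ben-Or, R. Impagliazzo, N. Nisan. Limitations of noisy reversible computation. arXiv:quant-ph/9611028.

[15] S. Chakraborty. Implementing any linear combination of unitaries on intermediate-term quantum computers. *Quantum* 8 (2024).
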